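# A sharp limit on the gain from admission control under FCFS with exponential service, and a case where FCFS beats EDF

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a firm real time queue, the loss ratio of the first come first served (FCFS) policy can be lowered by exact admission control (EAC) or, equivalently, by the early discarding technique (EDT). We determine how large this gain can be when arrivals form a renewal process, service times are exponential and relative deadlines are independent and identically distributed. The loss ratio falls by a factor of at most $3.5961\ldots$, and by a factor of at most $e$ if arrivals are Poisson. Both constants are sharp. We then show that, with periodic arrivals, exponential service times and two suitably chosen deadline values, FCFS with EAC loses strictly fewer jobs than earliest deadline first (EDF) with either modification. This disproves a conjecture of Das, Jenkins and Sengupta, and also a dominance relation that they state as a proposition. The constant $3.5961\ldots$ bounds every such reversal. Two examples show that the bounds fail for general service times.

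## I. Introduction

In a firm real time system, a job that has not been completed by its deadline is lost, and the processor time spent on it is wasted. When service times are known on arrival, the scheduler can refuse jobs that it will be unable to finish. It is natural to ask how many other jobs this saves, and whether EDF remains better than FCFS once such jobs are refused.

We use the model of Das, Jenkins and Sengupta [1]. A single server with an infinite buffer starts empty. Inter-arrival times, service times and relative deadlines form three independent i.i.d. sequences with finite means and generic terms $A$, $S$ and $D$. Deadlines run till the end of service, and $G$ is the distribution of $D$. Except in Counter-examples 1 and 2, $S$ is exponential with mean 1, so that the load is $\rho=1/EA$. The loss ratio $\alpha^G_{sp}$ of a policy $sp$ is the upper limit of the expected fraction of the first $n$ jobs that are lost.

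EDF is preemptive and breaks ties by order of arrival. Under EAC, a job is admitted exactly when it and all the jobs already admitted can meet their deadlines in the service order being used. Under EDT, every job is admitted, but a job that gets or regains the server is discarded if its remaining service time exceeds the time to its deadline. FCFS-EAC and FCFS-EDT complete the same jobs.

For exponential service times, Towsley and Panwar [2] showed that EDF has the smallest loss ratio among service time independent policies. Kruk et al. [3] proved that it minimizes lost work. The modified policies were compared in [1], where it was shown that EAC and EDT do not increase the loss ratio of FCFS. That article conjectures that EDF-EAC dominates FCFS-EAC in every $G/M/1/G$ queue [1, Conjecture 1]. It also asserts that EDF-EDT dominates FCFS-EDT in these queues [1, Proposition 7].

The size of the gain has been studied in special cases. For Poisson arrivals, Movaghar [4] analysed FCFS, while Das, Jenkins and Sengupta [5] analysed FCFS-EAC and compared the two policies for several deadline distributions. With a deterministic deadline, FCFS-EAC is the queue with complete rejection, whose asymptotics for long deadlines were obtained by Zwart [6]. Jacobovic and Stiebel [7] showed that admission control can increase the workload when service times depend on patience. We know of no earlier bound on the gain that is uniform over loads, arrival laws and deadline laws.

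In this article, we find the best such bound for exponential service times. We also show that neither of the above dominances of EDF over FCFS holds in general.

Section II gives the lower bounds and Section III the examples. Section IV contains concluding remarks. The propositions are proved in the appendix.

## II. Lower bounds on the loss ratio

Let
$$C_*=1+e-\sum_{k=1}^{\infty}\frac{(k-1)!}{\prod_{i=1}^{k}(1+ie^{i+1})}=3.59614\ldots$$

*Proposition 1.* In a $G/M/1/G$ queue, EAC or EDT reduces the loss ratio of FCFS by a factor of at most $C_*$, i.e.,
$$\alpha^G_{FCFS\text{-}EAC}=\alpha^G_{FCFS\text{-}EDT}\ \ge\ \alpha^G_{FCFS}/C_*.$$
No smaller constant is valid, even for periodic arrivals and deterministic deadlines.

The constant is approached when the deadline is long and the load is just above 1. There, $C_*$ is the limiting mean service time of a rejected job, whereas a job lost under FCFS leaves one unit of work undone on average. At light loads a rejected job can be much longer. The proof shows that the time it frees is then unlikely to be needed.

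*Proposition 2.* In an $M/M/1/G$ queue,
$$\alpha^G_{FCFS\text{-}EAC}\ \ge\ e^{-\min(\rho,1)}\,\alpha^G_{FCFS}.$$
For each $\rho\le1$, the constant is the best possible.

These bounds also limit how far the EDF based policies can fall behind FCFS-EAC.

*Proposition 3.* In a $G/M/1/G$ queue,
$$\max\{\alpha^G_{EDF\text{-}EAC},\ \alpha^G_{EDF\text{-}EDT}\}\ \le\ \alpha^G_{EDF}\ \le\ C_*\,\alpha^G_{FCFS\text{-}EAC}.$$
For Poisson arrivals, $C_*$ can be replaced by $e^{\min(\rho,1)}$.

## III. Some non-dominances

By Proposition 3, Conjecture 1 and Proposition 7 of [1] hold up to a constant factor. The next result shows that the factor cannot be 1.

*Proposition 4.* Let jobs with exponential service times arrive every $T$ time units. Let the relative deadline be $L+KT$ with probability $p$, and $L$ otherwise. Choose $T<1$ sufficiently close to 1, then the integer $K$ sufficiently large, then $L$ sufficiently large, and finally $p>0$ sufficiently small. Then
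$$\alpha^G_{EDF\text{-}EAC}\ge(1+0.18p)\,\alpha^G_{FCFS\text{-}EAC},\qquad \alpha^G_{EDF\text{-}EDT}\ge(1+0.07p)\,\alpha^G_{FCFS\text{-}EDT}.$$

In this queue, FCFS-EAC and FCFS-EDT are therefore strictly better than the other four policies of [1]. The server is almost never idle, so all policies shed nearly the same amount of work. The best policy is the one that sheds it in the largest pieces.

The gap in the proof of [1, Proposition 7] is in its third case. There the new job is conditioned on being too long for FCFS-EDT. This lower bound on its service time has no counterpart in the stochastic comparison that the proof invokes.

We next show that Propositions 1 and 3 do not extend to general service times.

*Counter-example 1.* Fix $0<\varepsilon<1/4$ and a large integer $B$. One job arrives at each integer time. It is *big*, with service time $B$, with probability $\varepsilon$, and otherwise has service time $1/2$. Independently, its relative deadline is $B$ with probability $\varepsilon$, and 1 otherwise.

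At most two jobs are due at any integer time $t$, and EDF gives them priority throughout $(t-1,t)$. A lost job is therefore big or shares its deadline with a big job. Hence $\alpha^G_{EDF}\le2\varepsilon$.

Under EDF-EAC, arrivals find the system empty until a big job with deadline $B$ appears, which takes $\varepsilon^{-2}$ arrivals on average. This job is admitted, and among the next $B-1$ arrivals all those with deadline 1 are rejected. The backlog at its completion has mean at most $\varepsilon B/2$. No big job can enter a non-empty system, so the backlog falls by at least $1/2$ per period until it is cleared. By the renewal reward theorem, for large $B$,
$$\alpha^G_{EDF\text{-}EAC}\ge\frac{(1-\varepsilon)(B-1)}{\varepsilon^{-2}+B+\varepsilon B}>1-2\varepsilon.$$
Thus EAC can raise the loss ratio of EDF from nearly 0 to nearly 1. In particular [1, Proposition 4], which asserts that EAC never harms EDF in a $G/G/1/G$ queue, is false. Proposition 3 above proves it for exponential service times.

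*Counter-example 2.* Change the service time of the big jobs to $B+1$. FCFS-EAC loses only the big jobs, so its loss ratio is $\varepsilon$. Under FCFS, a big job with deadline $B$ stays until that deadline, and among the next $B-1$ arrivals all those with deadline 1 are lost. Hence $\alpha^G_{FCFS}\ge(1-\varepsilon)\{1-(1-\varepsilon^2)^{B-1}\}$, which exceeds $1-2\varepsilon$ for large $B$.

## IV. Concluding remarks

With renewal arrivals and exponential service times, refusing the jobs that cannot be completed removes at most $1-1/C_*\approx72\%$ of the losses of FCFS. With Poisson arrivals it removes at most $1-1/e\approx63\%$. Neither figure can be lowered.

Once EAC or EDT is used, EDF no longer dominates FCFS in the $G/M/1/G$ queue. The largest factor by which it can be worse lies in $(1,C_*]$, and we have not determined it. Proposition 4 uses periodic arrivals, so Conjecture 1 of [1] remains open for the Poisson arrivals used in the simulations of that article.

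## Appendix: Proofs of propositions

A job is said to face the *threshold* $y$ if it is accepted exactly when $S\le y$. For a function $f$, put
$$Pf(y)=Ef(y-S1_{\{S\le y\}}),$$
and write $e_j(y)=e^{-jy}$. For $y\ge0$,
$$Pe_1=ye_1+e_2,\qquad Pe_j=\frac{e_1-e_j}{j-1}+e_{j+1}\quad(j\ge2).\tag{1}$$
For $T>0$, define
$$w_1=1,\quad w_j=\frac{(j-1)w_{j-1}}{1+(j-1)e^{jT}},\quad s(T)=\sum_{j\ge2}\frac{w_j}{j-1},\quad \kappa(T)=e^T-s(T).$$
The weights are chosen so that the terms $e_j$ with $j\ge2$ cancel in the sum
$$\sum_{j\ge1}w_j\,(Pe_j-e^{jT}e_j)(y)=(y-\kappa(T))\,e^{-y},\qquad y\ge0.\tag{2}$$
Since $w_j<e^{-jT}w_{j-1}$, all series involving these weights converge rapidly and are continuous in $T$. At $T=1$,
$$w_2\approx0.119203,\quad w_3\approx0.005791,\quad w_4\approx0.0001054,\quad \kappa(1)=C_*-1\approx2.596148.$$
The $w_j$ are non-increasing in $T$, so for $T\ge1$ we have $\sum w_j<1.126$ and $\sum jw_j<1.257$. Finally, put $\beta=\max_{y\ge0}y^2e^{-y}/2=2e^{-2}<0.2707$.

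We shall use the following fact repeatedly. If $\theta\ge0$ is independent of $S$, then $\Pr(S>\theta)=E(S-\theta)^+$. Under FCFS or EDF, the processor time available to a job does not depend on its own service time. So under these two policies, *the expected number of lost jobs equals the expected amount of work left undone*.

### Proof of Proposition 1

Under FCFS-EAC, let $W$ and $V$ be the workloads just before and just after an arrival. The arriving job faces the threshold $Y=D-W$.

Write $\langle X\rangle$ for the limit of $n^{-1}\sum_{i\le n}EX_i$, where $i$ indexes arrivals. We take limits along a subsequence on which the expected fraction lost under FCFS tends to $\alpha^G_{FCFS}$ and the countably many bounded averages used below converge. Put
$$H_+=\langle e^{-Y};Y\ge0\rangle,\qquad H_-=\langle1;Y<0\rangle,\qquad\Theta=\langle Ye^{-Y};Y\ge0\rangle.$$
Then $H_++H_-\le\alpha^G_{FCFS\text{-}EAC}$.

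**Step 1: the jobs saved by a rejection.** Under FCFS, a job that finds workload $w$ is *skipped* if $D\le w$, *truncated* if $w<D<w+S$, and completed otherwise. The new workload is $w$, $D$ or $w+S$, respectively. Let $q(v)$ be the probability that, starting from workload $v$ just after an arrival, a truncation occurs before the workload reaches zero.

On each sample path, the work left undone among the next $k$ jobs is continuous and piecewise linear in $v$. Its slope is 1 if one of these jobs is truncated before the workload reaches zero, and 0 otherwise. So raising the initial workload from $v_1$ to $v_2$ adds at most $\int_{v_1}^{v_2}q$ expected losses.

As in the switching arguments of [1], use EAC for the first $i$ jobs only, and compare consecutive values of $i$. The two policies differ only if $W<D<W+S$ for job $i$. Both then lose this job, and they leave workloads $W$ and $D$. Summing over $i$ gives
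$$\alpha^G_{FCFS}\le H_++H_-+\Gamma,\qquad \Gamma=\Big\langle e^{-Y}\!\int_0^Yq(W+x)\,dx;\ Y\ge0\Big\rangle.$$
It suffices to prove that
$$\Gamma\le\kappa(1)(H_++H_-).\tag{3}$$

For $0<\gamma<1$, write
$$\sigma=1-\gamma,\qquad T=-\gamma^{-1}\ln\sigma,\qquad c=\sigma e^T,\qquad r(y)=1-e^{-\gamma y^+}.$$
Then $T>1$ and $\ln c=1-\sum_{k\ge1}\gamma^k/(k(k+1))$. Hence $c$ decreases in $\gamma$, and $c\le e^{1-\gamma/2}$.

If $\rho<1$, let $\gamma$ be the root in $(0,1)$ of $Ee^{-\gamma A}=1-\gamma$, the usual decay rate of the $G/M/1$ queue. If $\rho\ge1$, then $Ee^{-\gamma A}\ge1-\gamma$ for every $\gamma$, and we shall let $\gamma\downarrow0$. In both cases Jensen's inequality gives
$$Ee^{-jA}\ge e^{-jT}\qquad(j\ge1).\tag{4}$$

**Step 2: a bound on $q$ when $\rho<1$.** We claim that
$$q(v)\le\sigma+c\,Er(v-D).\tag{5}$$
Fix $v$, and let the FCFS workload continue below zero instead of stopping there. Say that a *failure* occurs when a job is truncated or the workload exceeds $v$. Then $q(v)$ is at most the probability that a failure ever occurs.

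Let $Qf(y)=E[f(y-S+A);S\le y]$. Direct integration gives $Qr=r$ on $[0,\infty)$ and $Er(A)=\gamma$. For $t>0$, put $\delta(t)=E[r(A-S);S\le t]$. Splitting at $S=y-t$ gives
$$Q[r(\cdot-t)](y)\ge r(y-t)+1_{\{t<y\}}e^{-(y-t)}\delta(t).\tag{6}$$
With $\tau=v-D$, define
$$\Pi(y)=r(y)-E\Big[\frac{r(\tau)}{\delta(\tau)}\{r(y)-r(y-\tau)\};\ \tau>0\Big].$$
The ratio $r/\delta$ is bounded, because $\delta$ is non-decreasing and $\delta(t)\sim\gamma t$ as $t\downarrow0$. For $t>0$, the ratio $r(y-t)/r(y)$ is non-decreasing in $y>0$. It follows that $\Pi^+$ is non-decreasing, and $\Pi^+\le r\le1$. By (6),
$$Q\Pi(y)\ge\Pi(y)+E[e^{-(y-\tau)}r(\tau);\ 0<\tau<y].\tag{7}$$

Consider the process that equals $\Pi^+(v-w)$ just before an arrival that finds workload $w$, and equals 0 after a failure. We show that it is a submartingale. Put $y=v-w$, and let $f(z)=E\Pi^+(z+A)$ for $z\ge0$ and $f(z)=0$ for $z<0$. Given $S$ and $D$, the expected next value is:

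- $f(y-S)$ if the job is completed;
- $f(y)\ge f(y-S)$ if it is skipped;
- 0 if it is truncated, i.e., if $y-S<\tau<y$.

Moreover, for $0<t<y$,
$$E[f(y-S);S>y-t]=e^{-(y-t)}Q\Pi^+(t)\le e^{-(y-t)}r(t),$$
and the left side vanishes for $t\le0$. By (7), the expected next value is at least $\Pi(y)$. Being non-negative, it is at least $\Pi^+(y)$, as required.

Since the submartingale is bounded by 1 and vanishes after a failure,
$$1-q(v)\ge E\Pi(A)=\gamma-E\Big[\frac{r(\tau)}{\delta(\tau)}\{\gamma-r(A-\tau)\};\ \tau>0\Big].\tag{8}$$
Integrating over $S$ in the definition of $\delta$, and using $Ee^{-\gamma A}=\sigma$, we get
$$\sigma\delta(t)=E\big[e^{-\min(A,t)}\{\gamma-r(A-t)\}\big].$$
Both factors are non-increasing in $A$, and the second has non-negative mean. Chebyshev's association inequality and (4) give $E\{\gamma-r(A-t)\}\le c\,\delta(t)$. Substituting in (8) proves (5).

Now let $D'$ be an independent copy of $D$, and put $Y'=D'-W$. For $Y\ge0$, the quantity $e^{-Y}\int_0^Yr(x-Y')\,dx$ is always at most $Ye^{-Y}\le1/e$. If $Y'\ge0$, it is at most $\gamma e^{-Y}\{(Y-Y')^+\}^2/2\le\beta\gamma e^{-Y'}$. Hence (5) yields
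$$\Gamma\le\sigma\Theta+c\beta\gamma H_++(c/e)H_-\qquad(\rho<1).\tag{9}$$

**Step 3: a bound on $\Theta$ when $\gamma\le1/2$.** We claim that, at any load,
$$\Theta\le\kappa(T)H_++H_-\sum_{j\ge1}w_j(j/\sigma+\beta).\tag{10}$$
Fix $j\ge1$ and define the bounded functions
$$F(z)=\begin{cases}e^{-jz},&z\ge0,\\2-e^{jz},&z<0,\end{cases}\qquad \psi(y)=\begin{cases}e^{j(T-y)},&y\ge0,\\F(y)+j/\sigma,&y<0.\end{cases}$$

We first replace the deadline of the arriving job by a fresh one. Since $Y$ and $Y'$ are exchangeable,
$$EF(D'-V)-EF(D-V)=E\big[\{F(Y'-S)-F(Y')\}-\{F(Y-S)-F(Y)\};\ Y'<S\le Y\big].$$
Each expression in braces is the integral of $je^{-j|z|}$ over an interval of length $S$.

If $Y'\ge0$, the first interval contains 0 and the second lies in $[0,\infty)$, so the difference is non-negative. If $Y'<0$, drop the first expression. Given $Y\ge0$, the expectation of the second over $\{S\le Y\}$ is $e^{-Y}(Y-1+e^{-Y})\le\beta$ for $j=1$. For $j\ge2$ it is at most $e^{-Y}-e^{-2Y}\le1/4<\beta$. Thus
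$$EF(D-V)\le EF(D'-V)+\beta\Pr(Y<0).\tag{11}$$

Next we show that
$$F(z)\le E\psi(z+A)\qquad\text{for all }z.\tag{12}$$
For $z\ge0$ this is (4). For $z<0$, let $\xi(a)=j\int_0^{a-T}e^{-\gamma u}du$. Since $E\xi(A)\le0$, it is enough to prove $F(z)\le\psi(z+a)+\xi(a)$ for all $a\ge0$.

*Case 1: $z+a\ge0$.* The arithmetic-geometric mean inequality and $\gamma\le j/2$ give
$$e^{j(T-z-a)}+e^{jz}\ge2e^{-j(a-T)/2}=2-j\int_0^{a-T}e^{-ju/2}du\ge2-\xi(a),$$
whichever sign $a-T$ has.

*Case 2: $z+a<0$.* Here
$$F(z)-F(z+a)\le1-e^{-ja}\le\frac{j(1-e^{-\gamma a})}{\gamma\sigma}=\xi(a)+\frac j\sigma.$$

This proves (12). Take $D'$ to be the deadline of the next job, whose threshold is $\min(D'-V+A,\,D')$. Since $\psi$ decreases on $[0,\infty)$, inequalities (11) and (12) give
$$\langle F(D-V)\rangle\le\langle\psi(Y)\rangle+\beta H_-.$$
On $\{Y<0\}$ we have $D-V=Y$, so $\langle F(Y);Y<0\rangle$ cancels from the two sides. What remains is
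$$\big\langle(Pe_j-e^{jT}e_j)(Y);\ Y\ge0\big\rangle\le(j/\sigma+\beta)H_-.$$
Multiplying by $w_j$, summing and using (2) proves (10).

**Step 4: proof of (3).** Note that $\sigma\sum w_j(j/\sigma+\beta)<1.57$.

*Case 1: $\rho\ge1$.* Since $q\le1$, we have $\Gamma\le\Theta$. Letting $\gamma\downarrow0$ in (10) gives $\Gamma\le\kappa(1)H_++1.57H_-$.

*Case 2: $\rho<1$ and $\gamma\le1/2$.* By (9) and (10),
$$\Gamma\le\{c(1+\beta\gamma)-\sigma s(T)\}H_++2.57H_-.$$
Here $c(1+\beta\gamma)\le e^{1-0.229\gamma}\le e-\gamma/2$. Also $T-1\le\gamma$, so $w_j(T)\ge w_j(1)\{1-(2+\dots+j)\gamma\}$. Summing gives $s(T)\ge s(1)-0.26\gamma$. As $s(T)\le s(1)<0.13$, we get $\sigma s(T)\ge s(1)-0.39\gamma$. The coefficient of $H_+$ is therefore at most $e-s(1)=\kappa(1)$.

*Case 3: $\rho<1$ and $\gamma>1/2$.* Let $F_0(z)=e^{-z^+}$. This function is non-increasing and satisfies $F_0(z+a)\ge e^{-a}F_0(z)$ for $a\ge0$. By (4),
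$$\langle F_0(D'-V)\rangle\le e^T(H_++H_-).$$
On the other hand, $\langle F_0(D'-V)\rangle\ge H_-+J$, where
$$J=\langle e^{S-Y'};\ S\le\min(Y,Y')\rangle+\langle1;\ 0\le Y'<S\le Y\rangle.$$
Split $\Theta=\langle e^{S-Y};S\le Y\rangle$ according as $Y'\ge S$, $0\le Y'<S$ or $Y'<0$. Exchangeability gives $\Theta\le J+H_-/e$. Hence $\Theta\le e^TH_++(e^T-1+1/e)H_-$, and by (9),
$$\Gamma\le c(1+\beta)H_++\{c(1+1/e)-\sigma(1-1/e)\}H_-.$$
Now $c<2$, and $c<1.85$ if $\sigma\le0.4$. So both coefficients are below $2.55<\kappa(1)$.

This proves (3), and with it the inequality of the proposition.

**Step 5: sharpness.** From now on, $T\in(0,1)$ denotes the period of the arrivals, $w_j=w_j(T)$ and $\kappa=\kappa(T)$. Let $D=L\ge2T$. Under FCFS-EAC the thresholds form the Markov chain
$$Y_{n+1}=\min\{Y_n-S_n1_{\{S_n\le Y_n\}}+T,\ L\}$$
on $[T,L]$. We also allow $L=\infty$, and call that chain the *free chain*.

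Choose $\eta>0$ with $e^{2\eta T}<1+2\eta$. Both $e^{\eta y}$ and $e^{2\eta y}$ satisfy a drift inequality $E_yf(Y_1)\le\lambda f(y)+C$ with $\lambda<1$. From any $y\le y_0$, the next state has density at least $e^{-y_0}$ on $(T,2T)$. None of these constants depends on $L$.

Under such drift and minorization conditions, Harris' theorem [8] gives a stationary law $\pi_L$ such that
$$|E_yf(Y_n)-\pi_L(f)|\le C_1\lambda_1^ne^{\eta y}\qquad\text{whenever }|f(z)|\le e^{\eta z}\text{ for all }z,\tag{13}$$
where $C_1$ and $\lambda_1<1$ do not depend on $L$. The drift inequality also gives $\sup_L\pi_L(e^{2\eta y})<\infty$.

Let $\alpha_L=\pi_L(e_1)$ be the loss ratio, and let $h_L(y)=\sum_{n\ge0}(E_ye^{-Y_n}-\alpha_L)$. Then $h_L=O(e^{\eta y})$ uniformly in $L$. Started from $y$, the chain agrees with the free chain for $n$ steps once $L>y+nT$. So, by (13), as $L\to\infty$ we have $\pi_L\to\pi$ in total variation, $\alpha_L\to\alpha$ and $h_L\to h$ pointwise, where $\pi$, $\alpha$ and $h$ belong to the free chain.

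Define $g(y)=(\kappa-y^+)e^{-y^+}$ and
$$R(y)=\sum_{j\ge1}w_je^{j(T-y)}\quad(y\ge0),\qquad R(y)=\kappa+R(y+T)\quad(y<0).$$
By (2), on the whole real line,
$$R=g+P[R(\cdot+T)].\tag{14}$$
For a job facing threshold $y$, the number $g(y)$ is $1+\kappa$ times its probability of rejection, minus its expected rejected work. Hence, for the free chain,
$$R(y)-y-E_y[R(Y_1)-Y_1]=(1+\kappa)e^{-y}-(1-T).$$
Together with (13), this shows that
$$\alpha=\frac{1-T}{1+\kappa},\qquad h(y)=\frac{R(y)-y}{1+\kappa}+\text{constant}.\tag{15}$$

Under FCFS, the first $n$ jobs receive at most $nT+L$ units of service, so the loss ratio is at least $1-T$. Letting $L\to\infty$ and then $T\uparrow1$ shows that no constant below $1+\kappa(1)=C_*$ is valid. ∎

### Proof of Proposition 2

The stationary workloads of the two policies are known [4], [5]. We derive them in a form that makes the comparison short.

For either policy, let $W$ be the stationary workload, which is also the workload seen by arrivals. Let $u(x)=\Pr(W<x<W+S)$. This is the density of $W+S$, so the loss ratio is $\int uG$. Equating the rates of upcrossings and downcrossings shows that $W$ has density $bu$ on $(0,\infty)$, where $b$ is
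$$b_0(x)=\rho\Pr(D>x)\ \text{ for FCFS},\qquad b_1(x)=\rho\Pr(D>x+S)\ \text{ for FCFS-EAC}.$$
Thus $u'=(b-1)u$. Since $b_1'=b_1-b_0$, the two densities satisfy $u_0\propto u_1e^{-b_1}$. By Jensen's inequality,
$$\alpha^G_{FCFS}=\frac{\int u_1Ge^{-b_1}}{\int u_1e^{-b_1}}\le\alpha^G_{FCFS\text{-}EAC}\,\exp\Big(\int u_1b_1\Big).$$
The last integral is $\Pr(W>0)$ under FCFS-EAC, which is at most $\min(\rho,1)$.

If $D=L$, then $b_1(x)=\rho(1-e^{x-L})^+$, and the ratio of the loss ratios is exactly $1/\int u_1e^{-b_1}$. For $\rho\le1$, the density $u_1$ is non-increasing, so $u_1(x)\le1/x$. Beyond $L$ it equals $u_1(L)e^{L-x}$. Its mass on $[L-\sqrt L,\infty)$ therefore tends to 0 as $L\to\infty$, and the ratio tends to $e^\rho$. ∎

### Proof of Proposition 3

In a $G/M/1/G$ queue, $\alpha^G_{EDF}\le\alpha^G_{FCFS}$ by [2]. The bounds on $\alpha^G_{EDF}$ thus follow from Propositions 1 and 2. It remains to prove the first inequality.

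For EDT this is [1, Proposition 2], and we include the argument. Number the jobs in order of priority. By induction on $k$, whenever EDF-EDT is serving one of the first $k$ jobs, so is EDF. Indeed, if EDF-EDT serves job $k$ at time $t$, then the higher priority jobs have left less than $S_k$ units free since its arrival. The same is then true under EDF, so job $k$ is still present at $t$. It follows that a job completed under EDF has enough time available under EDF-EDT, and is completed there too.

For EAC, number the jobs in order of arrival. Let $I_i$ be the interval from the arrival of job $i$ to its deadline. For a set $J$ of jobs, write $I_J=\bigcup_{j\in J}I_j$ and $x(J)=\sum_{j\in J}x_j$. EDF completes all the jobs of a family with service times $x_j$ if and only if $x(J)\le|I_J|$ for every subset $J$ [9]. With maxima over $J\subseteq\{1,\dots,i-1\}$, define
$$\phi_i(x)=\max_J\{x(J)-|I_J|\},\qquad\phi_i^*(x)=\max_J\{x(J)-|I_J\cup I_i|\}.$$

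Let $a_j=S_j$ if job $j$ is admitted, and $a_j=0$ otherwise. Then $\phi_i(a)=0$, and job $i$ faces the threshold $\theta_i=\phi_i(a)-\phi_i^*(a)$. Put $\theta_i'=\phi_i(S)-\phi_i^*(S)\ge0$.

Let $J_1$ attain $\phi_i^*(a)$ and let $J_2$ attain $\phi_i(S)$. We have
$$a(J_1\cap J_2)+S(J_1\cup J_2)\ge a(J_1)+S(J_2),$$
$$|I_{J_1\cap J_2}|+|I_{J_1\cup J_2}\cup I_i|\le|I_{J_1}\cup I_i|+|I_{J_2}|.$$
Hence $\phi_i(a)+\phi_i^*(S)\ge\phi_i^*(a)+\phi_i(S)$, i.e., $\theta_i\ge\theta_i'$. Also $\phi_{i+1}(S)=\phi_i(S)+(S_i-\theta_i')^+$. Therefore
$$\sum_{i\le n}\Pr(S_i>\theta_i)\le\sum_{i\le n}E(S_i-\theta_i')^+=E\phi_{n+1}(S).$$
Every schedule leaves at least $\phi_{n+1}(S)$ units of the work of the first $n$ jobs undone. The right side is thus at most the expected number of these jobs lost under EDF. ∎

### Proof of Proposition 4

We use the notation of Step 5 above. Call a job *patient* if its relative deadline is $L+KT$. Let $sp$ range over FCFS-EAC, EDF-EDT and EDF-EAC. The three policies complete the same jobs when no job is patient.

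**Step 1: reduction to a single patient job.** Cut the sequence of jobs into blocks, ending a block as soon as it contains $\lceil L/T\rceil+K+1$ consecutive service times exceeding $L+KT$. Such jobs are never served, so each policy begins each block with an empty system. The blocks are i.i.d. Their length $N$ has all moments finite and does not depend on the deadlines.

Given $N$, a block contains two or more patient jobs with probability at most $p^2N^2$. The renewal reward theorem gives $\alpha^G_{FCFS\text{-}EAC}=\alpha_L+O(p)$ and
$$\alpha^G_{sp}-\alpha^G_{FCFS\text{-}EAC}=p\,\pi_L\big(\Phi^L_{sp}-\Phi^L_{FCFS\text{-}EAC}\big)+O(p^2).\tag{16}$$
Here $\Phi^L_{sp}(y)$ is defined by letting job 0 be the only patient job, letting it find workload $L-y$, and setting
$$\Phi^L_{sp}(y)=E\big[\text{losses among jobs }0,\dots,K\big]+Eh_L(Y_{K+1}).$$
For EDT, the workload counts only work that will actually be performed. The term $h_L$ accounts for the jobs after $K$. They overtake nobody, so their thresholds follow the chain of Step 5 under all three policies.

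Since $T\le Y_{K+1}\le y+(K+1)T$, we have $\Phi^L_{sp}=O(e^{\eta y})$ uniformly in $L$. Once $L>y+(K+1)T$, the server is occupied by earlier jobs until jobs $0,\dots,K+1$ have all arrived. There is then no preemption, and neither $Y_{K+1}$ nor the thresholds $\theta_0,\dots,\theta_K$ faced by jobs $0,\dots,K$ depend on $L$.

By Step 5 and uniform integrability, we may let $L\to\infty$ in the coefficient of $p$ in (16). Use (15) and the identity
$$Y_{K+1}=y+(K+1)T-\sum_{i=0}^KS_i+(\text{rejected work}).$$
The limit of the coefficient is
$$\frac{\alpha}{1+\kappa}\,\big(\Delta^K_{sp}-\Delta^K_{FCFS\text{-}EAC}\big),\tag{17}$$
where
$$\Delta^K_{sp}=\frac1\alpha\int\Big\{E\Big[\sum_{i=0}^Kg(\theta_i)+R(Y_{K+1})\Big]-R(y)\Big\}\pi(dy).$$

**Step 2: some notation.** Let $\nu(dy)=\alpha^{-1}e^{-y}\pi(dy)$, which is a probability law, and let $\nu_j=\nu(e_j)$, with $\nu_0=1$. Stationarity gives $\pi(Pe_j)=e^{jT}\pi(e_j)$. With (1) and (2), this yields
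$$\int y\,\nu(dy)=\kappa,\qquad w_j\nu_j=\sum_{i>j}\frac{w_i}{i-1}\quad(j\ge1).$$
At $T=1$, this formula gives $\nu_1\approx0.122134$, $\nu_2\approx0.024585$ and $\nu_3\approx0.006099$.

On $[0,\infty)$, put $k=R-R(\cdot+T)=\sum_jk_je_j$, where $k_j=w_j(e^{jT}-1)$. Write $x=e^{-T}$ and $S_0=MT+U$, with $M$ an integer and $0\le U<T$. Then $M$ and $U$ are independent, $\Pr(M\ge n)=x^n$, and $U$ has density $e^{-u}/(1-x)$.

**Step 3: the limits $\Delta_{sp}=\lim_{K\to\infty}\Delta^K_{sp}$.** By (14), the expected sum of the terms $g(\theta_i)$ telescopes over any stretch in which the thresholds follow the free recursion.

*Case 1: FCFS-EAC.* Job 0 faces the threshold $y+KT$, so in the limit it is always accepted. The free recursion then restarts from $y+T-S_0$, which may be negative. By (14) and lack of memory,
$$ER(y+T-S_0)-R(y)=e^{-y}\{ER(T-S_0)-R(y+T)+y-\kappa\}.$$
Also $R(T-S_0)=M\kappa+R(T-U)$. Hence
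$$\Delta_{FCFS\text{-}EAC}=\frac{\kappa}{e^T-1}+\sum_{j\ge1}w_jEe^{jU}-\sum_{j\ge1}w_j\nu_j.$$
At $T=1$ this is approximately $1.51090+1.93635-0.12510$, and is less than $3.323$.

*Case 2: EDF-EDT.* The jobs are examined in the order $1,\dots,K-1,0,K$. The first $K$ of them see the free chain started at $y+T$. If $Z$ is the threshold of job 0, then job $K$, which has the same deadline, faces $Z-S_01_{\{S_0\le Z\}}$.

By (14), the integrand in $\Delta^K_{sp}$ is $-k(y)+E\,Pk(Z)$. The law of $Z$ tends to $\pi$, so
$$\Delta_{EDF\text{-}EDT}=\alpha^{-1}\pi(Pk-k)=\sum_{j\ge1}w_j(e^{jT}-1)^2\nu_{j-1}.$$
At $T=1$, the first four terms are approximately $2.95249$, $0.59429$, $0.05186$ and $0.00185$. The sum exceeds $3.600$.

*Case 3: EDF-EAC.* The event $M\ge K$ contributes $O(Ke^{-KT})$. On $M<K$, job 0 is admitted. Let $d_i$ be the absolute deadline of job $i$. For $1\le i\le K$, job $i$ is admitted exactly when, not counting the work of job 0, it can finish by $\min(d_i,\,d_K-S_0)$.

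Thus jobs $1,\dots,K-M-1$ see the free chain started at $y+T$. Let $Z$ be its state after these jobs. The last $M+1$ jobs share the effective deadline $d_{K-M}-U$, and the first of them faces $Z-U$. By (14) and induction on $M$, their terms $g(\theta_i)$ together with $R(Y_{K+1})$ have conditional expected sum $(R+\sum_{n=1}^MP^nk)(Z-U)$.

Given $S_0$, the law of $Z$ tends to $\pi$. By dominated convergence,
$$\Delta_{EDF\text{-}EAC}=\frac1\alpha\,E\!\int\Big\{R(y-U)-R(y)-k(y)+\sum_{n\ge1}x^nP^nk(y-U)\Big\}\pi(dy).$$

The first three terms contribute
$$\sum_{j\ge1}w_j\nu_{j-1}\{e^{jT}(Ee^{jU}-2)+1\}.$$
For $T$ near 1, the summands with $j\ge2$ are positive, because $Ee^{2U}=e^T>2$. The summand with $j=1$ exceeds $-0.137$ at $T=1$.

For the remaining series, note that $k_1\ge k_2$ when $T$ is near 1. So (1) gives $Pk(z)\ge(k_1z+k_2)e^{-z}$. Also, $P$ maps $z^ne^{-z}/n!$ to a function that is at least $z^{n+1}e^{-z}/(n+1)!$. Therefore, for $z\ge0$,
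$$\sum_{n\ge1}x^nP^nk(z)\ge\{(k_1+xk_2)e^{xz}-k_1\}e^{-z}.$$
Put $z=y-U$. The factor $e^{-z}/\alpha$ turns the joint law of $(y,U)$ into the measure $\nu(dy)\,du/(1-x)$, with $0\le u<T$. By Jensen's inequality, the series contributes at least
$$\frac{T}{1-x}\big\{(k_1+xk_2)e^{x(\kappa-T/2)}-k_1\big\},$$
which exceeds $4.117$ at $T=1$.

**Step 4: conclusion.** The explicit expressions above are continuous in $T$. Hence, for $T<1$ close enough to 1, we have $1+\kappa<3.597$ and
$$\Delta_{FCFS\text{-}EAC}<3.323,\qquad\Delta_{EDF\text{-}EDT}>3.600,\qquad\Delta_{EDF\text{-}EAC}>3.980.$$
For all large $K$, the quantity (17) exceeds $0.077\alpha$ for EDF-EDT and $0.182\alpha$ for EDF-EAC. Since $\alpha_L\to\alpha>0$, taking $L$ large and then $p$ small in (16) gives the two stated inequalities. ∎
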